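\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{assumptions}{Assumptions}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{sketchofproof}{\par\noindent{\bf Sketch of proof:\ }}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bPhi}{\bm{\Phi}}

\title{A Short Convergence Proof for the\\ Subspace-based Approximate Hessian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

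\begin{document}
\maketitle

\begin{abstract}
The ZO-SAH method of Kim et al.\ minimizes a function from its values by fitting quadratic models on random coordinate planes. We give a short proof of its linear convergence, with the original assumptions and constants. The proof rests on two facts: least-squares fitting is an orthogonal projection, and $m$ random coordinates out of $d$ carry, on average, a fraction $m/d$ of a squared norm. It avoids an invalid step in the original argument and improves the guaranteed decrease at each subspace switch by the sharp factor $(\sqrt{2d}-1)^2$. We also show that the original assumptions cannot hold indefinitely when the switching period is at least three, and we therefore treat finite runs as well. For these, the stated rate holds for every period if the step sizes are at most one, and it can fail if they are unrestricted.
\end{abstract}

\section{Introduction}
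Curvature can speed up optimization, but it is expensive to estimate when only function values are available. Kim et al.~\cite{KLLK25} reduce this expense by estimating $2\times2$ Hessians on random coordinate planes. Their subspace-based approximate Hessian method (ZO-SAH) keeps the planes for $T$ iterations, so that earlier evaluations can be used again. Their main theorem~\cite[Proposition~1]{KLLK25} gives an explicit linear rate for strongly convex objectives.

The original proof, which is the only one we know, has two substantial parts. The first solves the regression problem in closed form and estimates its monomial sums one by one. The second compares each two-dimensional gradient estimate with the full gradient through an auxiliary sequence of relative errors. These errors are close to one, and the comparison loses a factor of order $d$.

In this paper, we replace each part by one elementary inequality. An orthogonal projection does not increase length, which bounds the fitted Hessian without solving for it. The triangle inequality in $L^2$, applied to all selected coordinates together, then bounds the length of the search direction from below. The complete proof is in Section~\ref{s:convergence}. Sections~\ref{s:finite} and~\ref{s:examples} and the appendix add results on finite runs and sharpness, and the proof does not depend on them.

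\section{Related work}
\paragraph{Randomized coordinate methods.}
Nesterov~\cite{Nes12} established linear rates for randomized coordinate descent. Karimi et al.~\cite{KNS16} gave a particularly short argument, which averages squared partial derivatives and applies the Polyak--{\L}ojasiewicz (PL) inequality. We borrow this averaging step. Lee and Wright~\cite{LW20} allow variable block metrics and line searches. These analyses use exact derivatives.

\paragraph{Finite differences and fitted models.}
The forward-difference error bound that we use is standard~\cite{BCCS22}; see~\cite{BCS26} for its block-coordinate form. Kozak et al.~\cite{KMR23} combine it with the second moment of a random projection to obtain rates under the PL inequality, without fitting a Hessian. Bounding a regression model by Taylor residuals and the conditioning of its sample set is also classical~\cite{CSV08}. Quadratic models in random subspaces are analyzed in~\cite{CHW23,CR24}. We claim no novelty for these tools individually.

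\paragraph{The original analysis of ZO-SAH.}
We keep the outer plan of~\cite{KLLK25}, whose line-search assumption comes from~\cite{WQY24}: bound the Hessian estimate through Taylor residuals, bound the search direction from below, and apply the PL inequality. We use none of its intermediate results, and two of its steps need correction. First, Appendix~A.2 of~\cite{KLLK25} uses
$\E\|\bP^\top\bP\bg-\bg\|\le(1-2/d)\|\bg\|$, where $\bP$ selects two random coordinates. For $\bg=(1,\ldots,1)^\top$ and $d\ge3$, the left side has the larger value $\sqrt{1-2/d}\,\|\bg\|$. Moving the expectation inside the norm repairs this step but still loses the factor of order $d$. Second, that proof treats the subspace as independent of the current iterate, which is justified only when it has just been drawn.

\section{Preliminaries}
Norms are Euclidean for vectors and spectral for matrices. If $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $C_1$ and $C_2$, Taylor's theorem gives
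\begin{align}
\bigl|f(\bx+\bu)-f(\bx)-\nabla f(\bx)^\top\bu\bigr|&\le\tfrac{C_1}{2}\|\bu\|^2,\label{e:taylor1}\\
\bigl|f(\bx+\bu)-f(\bx)-\nabla f(\bx)^\top\bu-\tfrac12\bu^\top\nabla^2f(\bx)\bu\bigr|&\le\tfrac{C_2}{6}\|\bu\|^3.\label{e:taylor2}
\end{align}
If $f$ is also $\mu$-strongly convex with minimizer $\bx^*$, then minimizing its lower and upper quadratic bounds at $\bx$ gives
\begin{align}
2\mu\bigl(f(\bx)-f(\bx^*)\bigr)\le\|\nabla f(\bx)\|^2\le2C_1\bigl(f(\bx)-f(\bx^*)\bigr).\label{e:pl}
\end{align}
The left inequality is the PL inequality. All three displays are textbook facts~\cite{Nes04}.

\section{Analysis of subspace-based approximate Hessians}
\subsection{Subspaces and estimates}
We recall the method of~\cite{KLLK25}. Its parameters are an even integer $m$ with $2\le m\le d$, a period $T\ge1$, and a threshold $\kappa>0$. Call iteration $k$ \emph{switching} if $k\bmod T=0$, and \emph{cached} if $k\bmod T\ge2$. A switching iteration draws $m$ distinct coordinates uniformly, independently of the past, and splits them into pairs. The other iterations keep the current pairs. Let $\bP_j\in\R^{2\times d}$ select the $j$-th pair.

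\paragraph{Gradient estimation.}
The vector $\widehat\bg_j\in\R^2$ consists of the forward differences $\bigl(f(\bx^k+\epsilon^k\be_i)-f(\bx^k)\bigr)/\epsilon^k$ for the two coordinates $i$ of this pair, where $\be_i$ denotes a standard basis vector.

\paragraph{Hessian estimation.}
Each pair uses at most $s=4$ sample displacements $\bu_i=[u_{i1},u_{i2}]^\top$. Let $\bPhi$ have rows $[\frac12u_{i1}^2,\ u_{i1}u_{i2},\ \frac12u_{i2}^2]$, and let $\bq$ have entries
\begin{align*}
q_i=f(\bx^k+\bP_j^\top\bu_i)-f(\bx^k)-\widehat\bg_j^\top\bu_i.
\end{align*}
The minimizer $\widehat\bh$ of $\|\bq-\bPhi\bh\|$ lists the $(1,1)$, $(1,2)$ and $(2,2)$ entries of a symmetric matrix $\bA_j$. Replacing each eigenvalue $\lambda$ of $\bA_j$ by $\max(|\lambda|,\kappa)$ gives $\widehat\bH_j$. At a cached iteration, the displacements come from the two preceding gradient estimates:
\begin{align}
\bP_j(\bx^t-\bx^k)+\epsilon^t\be_i,\qquad t\in\{k-2,k-1\},\quad i\in\{1,2\}.\label{e:cache}
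\end{align}
At the other iterations we allow any choice of displacements. The update is
\begin{align*}
\bx^{k+1}=\bx^k-\rho^k\bv^k,\qquad \bv^k=\sum_{j=1}^{m/2}\bP_j^\top\widehat\bH_j^{-1}\widehat\bg_j.
\end{align*}

\subsection{Convergence analysis}\label{s:convergence}
The hypotheses are those of~\cite{KLLK25}.

\begin{assumptions}[Function properties]\label{a:function}
The function $f:\R^d\to\R$ is $\mu$-strongly convex, $\nabla f$ is $C_1$-Lipschitz, and $\nabla^2f$ is $C_2$-Lipschitz.
\end{assumptions}

\begin{assumptions}[Optimization steps]\label{a:steps}
There are constants $c_1,\rho^{\min},l,\gamma>0$ such that, almost surely, every iteration satisfies
\begin{align}
f(\bx^{k+1})\le f(\bx^k)-c_1\rho^k\|\bv^k\|^2,\qquad\rho^k\ge\rho^{\min},\label{e:armijo}
\end{align}
and $0<\epsilon^k\le\frac{\sqrt2}{dC_1}\|\nabla f(\bx^k)\|$, and every fit satisfies $\|\bu_i\|\le l$ and $\bPhi^\top\bPhi\succeq\gamma\mathbf{I}$.
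\end{assumptions}

Write $\delta_k=f(\bx^k)-f(\bx^*)$ and $\Delta_0=\|\bx^0-\bx^*\|$, and set
\begin{align*}
E=\sqrt6\,\frac{s}{\gamma}\Bigl(\frac{C_1}{d}\Delta_0l^3+\frac{C_2}{6}l^5\Bigr),\qquad
L=C_1+E+\kappa,\qquad
\nu=c_1\rho^{\min}\frac{\mu m}{d^2L^2}.
\end{align*}

\begin{proposition}\label{p:main}
Under Assumptions~\ref{a:function} and~\ref{a:steps}, for all $k\ge1$,
\begin{align}
\E[f(\bx^k)-f(\bx^*)]\le\frac{C_1}{2}(1-\nu)^k\Delta_0^2.\label{e:main}
\end{align}
Moreover, with $N=(\sqrt{2d}-1)^2\ge1$,
\begin{align}
\E[\delta_k]\le(1-N\nu)^{\lceil k/T\rceil}\delta_0.\label{e:period}
\end{align}
\end{proposition}

Inequality~\eqref{e:main} is Proposition~1 of~\cite{KLLK25}.

\begin{proof}
By~\eqref{e:armijo} the gaps $\delta_k$ are nonincreasing, and by~\eqref{e:taylor1} at $\bx^*$ we have $\delta_0\le C_1\Delta_0^2/2$. Thus~\eqref{e:pl} gives, for $\bg=\nabla f(\bx^k)$,
\begin{align}
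2\mu\delta_k\le\|\bg\|^2\le C_1^2\Delta_0^2.\label{e:gradient}
\end{align}
Put $R=C_1\Delta_0l/d+C_2l^3/6$. From the middle diagonal entry of $\bPhi^\top\bPhi$ and $|u_{i1}u_{i2}|\le l^2/2$ we get
\begin{align}
\gamma\le\sum_i(u_{i1}u_{i2})^2\le l^4,\qquad\text{hence}\qquad E=\sqrt{96}\,l^2R/\gamma\ge\sqrt{96/\gamma}\,R.\label{e:gamma}
\end{align}
Fix a switching iteration $k$. By~\eqref{e:taylor1}, each forward difference has error at most $C_1\epsilon^k/2\le\|\bg\|/(\sqrt2\,d)$.

\smallskip\noindent\emph{The fit is a projection.}
Let $\bh$ list the three entries of $\bH=\bP_j\nabla^2f(\bx^k)\bP_j^\top$. Since $\|\widehat\bg_j-\bP_j\bg\|\le\|\bg\|/d\le C_1\Delta_0/d$, inequality~\eqref{e:taylor2} bounds each of the at most four entries of $\bq-\bPhi\bh$ by $R$ in absolute value. The orthogonal projection of this vector onto the range of $\bPhi$ is $\bPhi(\widehat\bh-\bh)$, which therefore has norm at most $2R$. Bounding the spectral norm by the Frobenius norm, we obtain
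\begin{align*}
\|\bA_j-\bH\|\le\sqrt2\,\|\widehat\bh-\bh\|\le\sqrt{2/\gamma}\cdot2R\le E.
\end{align*}
As $\|\bH\|\le C_1$, it follows that $\|\widehat\bH_j\|\le L$.

\smallskip\noindent\emph{Averaging over the coordinates.}
Stack the $\bP_j$ into $\bP\in\R^{m\times d}$ and the $\widehat\bg_j$ into $\widehat\bg\in\R^m$. The pairs are disjoint, so $\widehat\bg_j=\widehat\bH_j\bP_j\bv^k$ and $\|\widehat\bg\|\le L\|\bv^k\|$. Hence
\begin{align*}
\|\bP\bg\|\le\|\widehat\bg\|+\|\bP\bg-\widehat\bg\|\le L\|\bv^k\|+\frac{\sqrt{m/2}}{d}\|\bg\|.
\end{align*}
Let $\E_k$ denote expectation given the history before iteration $k$. Each coordinate is selected with probability $m/d$, so $\E_k\|\bP\bg\|^2=\frac md\|\bg\|^2$. The triangle inequality in $L^2$ now gives
\begin{align*}
L^2\,\E_k\|\bv^k\|^2\ge\Bigl(\sqrt{\frac md}-\frac{\sqrt{m/2}}{d}\Bigr)^2\|\bg\|^2=\frac{Nm}{2d^2}\|\bg\|^2\ge\frac{N\mu m}{d^2}\,\delta_k.
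\end{align*}
Substituting into~\eqref{e:armijo}, we find
\begin{align}
\E_k[\delta_{k+1}]\le(1-N\nu)\,\delta_k.\label{e:onestep}
\end{align}

\smallskip\noindent\emph{Counting switches.}
Since $\epsilon^0>0$ forces $\delta_0>0$, the case $k=0$ shows that $N\nu\le1$. Among the first $k$ iterations, $\lceil k/T\rceil$ are switching, and the others do not increase the gap. This proves~\eqref{e:period}. If $T\le N$, then~\eqref{e:main} follows from Bernoulli's inequality, $1-N\nu\le1-T\nu\le(1-\nu)^T$. If $d=2$, both coordinates are always selected, so the proof of~\eqref{e:onestep} applies at every iteration and again gives~\eqref{e:main}.

In the remaining case $d\ge3$ and $T>N>2$. But $T\ge3$ is incompatible with the assumptions. Indeed,~\eqref{e:period} and monotonicity give $\delta_k\to0$ almost surely, so $\bx^k\to\bx^*$ and $\epsilon^k\to0$. Along the infinitely many cached iterations, the displacements~\eqref{e:cache} would then tend to zero, contradicting $\bPhi^\top\bPhi\succeq\gamma\mathbf{I}$.
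\end{proof}

\subsection{Finite runs}\label{s:finite}
The last paragraph shows that a meaningful guarantee for $T\ge3$ must impose Assumptions~\ref{a:steps} on only finitely many iterations. This is natural, since Algorithm~1 of~\cite{KLLK25} has an iteration limit $K$.

\begin{proposition}\label{p:finite}
Let Assumptions~\ref{a:function} hold, and let Assumptions~\ref{a:steps} hold at iterations $0,\ldots,K-1$. Then~\eqref{e:period} holds for $1\le k\le K$. So does~\eqref{e:main}, provided that $T\le N$, or $d=2$, or all step sizes satisfy $\rho^k\le1$.
\end{proposition}

\begin{sketchofproof}
The preceding proof already covers everything except the last alternative. The mixed monomial vanishes on the coordinate axes, so the cached points can determine its coefficient only if the iterates have moved. The lower bound $\gamma$ thus forces a definite decrease over the two steps before each cached iteration. Appendix~\ref{s:appendix} gives the full argument.
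\end{sketchofproof}

\paragraph{Discussion.}
The period $T=20$ used in~\cite{KLLK25} satisfies $T\le N$ whenever $d\ge15$. The backtracking search used there starts from step size one, so it satisfies the last alternative for every $T$ and $d$. Also, when $m>2$, a stored function value was computed before the other pairs moved, and it need not equal $f(\bx^k+\bP_j^\top\bu_i)$. Both propositions remain valid if such stored values are used in $\bq$, because for $d>2$ we estimate the fitted Hessian only at switching iterations.

\section{Illustrative examples}\label{s:examples}
Let $f(\bx)=\frac a2\|\bx\|^2$, so that $\mu=C_1=a$, $C_2=0$ and $\delta_0=C_1\Delta_0^2/2$. The forward difference in coordinate $i$ is $a(x_i+\epsilon^k/2)$. For a fixed finite list of iterates and sample points, $E$ and all $\bA_j$ are proportional to $a$. Hence $\widehat\bH_j=\kappa\mathbf{I}$ for small $a$, and $L\to\kappa$ as $a\to0$. Three pairwise nonparallel displacements give $\bPhi$ full rank, because a nonzero binary quadratic form vanishes on at most two lines. We use a fixed such triple at every iteration that is not cached.

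\paragraph{The factor $N$ is sharp.}
Take $K=1$, $\bx^0=-(1,\ldots,1)^\top$, $\epsilon^0=\sqrt{2/d}$ and $\rho^0=\rho^{\min}=1$. For small $a$ we have $\|\bv^0\|^2=Nma^2/(2d\kappa^2)$, and the step decreases $f$ by a positive amount that does not depend on the selected coordinates. Choose $c_1$ to give equality in~\eqref{e:armijo}. Then $\delta_1=(1-N\nu L^2/\kappa^2)\delta_0$. Letting $a\to0$ shows that no larger factor can replace $N$ in~\eqref{e:onestep}.

The appendix of~\cite{KLLK25} restates the theorem with $2\nu$ in place of $\nu$, although its proof ends with $\nu$. Our bound~\eqref{e:period} gives that version whenever $2T\le N$. It is false for $d=2$: there $N=1$, and the step above can be repeated indefinitely with $T=1$ by scaling $\epsilon^k$ with $\|\bx^k\|$.

\paragraph{Finite runs need a restriction.}
Take $d=3$, $m=2$, $T=K=100$, $\bx^0=(1,1,1)^\top$, and
\begin{align*}
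\epsilon^k=2^{-k-1},\qquad\rho^k=\rho^{\min}=\frac{2\kappa}{5a},\qquad c_1=\frac\kappa2.
\end{align*}
For small $a$, both selected coordinates of $\bx^k$ equal $y=2^{-k}$, since their forward differences are $5ay/4$ and each step halves them. The cached displacements are $y(2,1)$, $y(1,2)$, $y(5,3)$ and $y(3,5)$, so $l$ and $\gamma$ can be chosen independently of $a$. The bound on $\epsilon^k$ holds because $y/2\le2y/3\le\frac{\sqrt2}{3}\|\bx^k\|$. Each step decreases $f$ by $\frac34ay^2$, while~\eqref{e:armijo} requires only $\frac58ay^2$. Assumptions~\ref{a:steps} therefore hold throughout the run.

Once $L\le2\kappa$, we have $\nu=2\kappa^2/(45L^2)\in[1/90,\,2/45]$, and so $(1-\nu)^{100}\le e^{-10/9}<1/3$. The unselected coordinate never moves, so $\delta_{100}\ge\delta_0/3$ and~\eqref{e:main} fails. The proviso in Proposition~\ref{p:finite} thus cannot be dropped.

\section{Conclusion}
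We derived the linear rate of ZO-SAH from one orthogonal projection and one second-moment identity. The argument keeps the original hypotheses and constants, and it gives the sharp decrease at each subspace switch. For finite runs with step sizes at most one, the geometry of the cached points extends the rate to every switching period.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Convergence analysis for finite runs}\label{s:appendix}
Only the last paragraph of the proof of Proposition~\ref{p:main} uses infinitely many iterations. The rest of that proof gives~\eqref{e:period} for $k\le K$, and it gives~\eqref{e:main} when $T\le N$ or $d=2$. It remains to treat the case where $d\ge3$ and all $\rho^k\le1$, which we assume below.

\subsection{Bound on the decrease before a cached iteration}
\begin{lemma}\label{l:cache}
If iteration $k<K$ is cached, then $\delta_k\le(1-32\nu)\,\delta_{k-2}$ almost surely.
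\end{lemma}
\begin{proof}
Fix a pair $j$ and $t\in\{k-2,k-1\}$, and put $\bz=\bP_j(\bx^t-\bx^k)$. The displacements $\bz+\epsilon^t\be_1$ and $\bz+\epsilon^t\be_2$ share with $\bz$ their second and first coordinate, respectively. Their other coordinates are at most $l$ in absolute value. Together they contribute at most $l^2\|\bz\|^2$ to the sum in~\eqref{e:gamma}. Summing over $t$ and over the $m/2$ disjoint pairs, and using that the step sizes are at most one, we get
\begin{align*}
\frac{m\gamma}{2l^2}\le\|\bx^{k-1}-\bx^k\|^2+\|\bx^{k-2}-\bx^k\|^2\le3\bigl(\|\bv^{k-1}\|^2+\|\bv^{k-2}\|^2\bigr).
\end{align*}
By~\eqref{e:armijo}, it follows that $\delta_{k-2}-\delta_k\ge c_1\rho^{\min}m\gamma/(6l^2)$. On the other hand,~\eqref{e:gradient} gives $\mu\delta_{k-2}\le C_1^2\Delta_0^2/2$, and~\eqref{e:gamma} gives $d^2L^2\ge d^2E^2\ge96\,C_1^2\Delta_0^2l^2/\gamma$. Therefore
\begin{align*}
\nu\,\delta_{k-2}\le c_1\rho^{\min}\frac{m\gamma}{192\,l^2}\le\frac{\delta_{k-2}-\delta_k}{32},
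\end{align*}
which is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{p:finite}}
Recall that $N>2$ and $N\nu\le1$. For $0\le k<K$, let $r=\min(k\bmod T,\,2)$. Then
\begin{align*}
\E[\delta_{k+1}]\le\bigl(1-(r+1)\nu\bigr)\,\E[\delta_{k-r}]\le(1-\nu)^{r+1}\,\E[\delta_{k-r}].
\end{align*}
For $r\le1$, the first inequality follows from monotonicity and~\eqref{e:onestep} at the switching iteration $k-r$. For $r=2$, it follows from monotonicity and Lemma~\ref{l:cache}. The second inequality is Bernoulli's. Strong induction now gives $\E[\delta_k]\le(1-\nu)^k\delta_0$ for $0\le k\le K$, and $\delta_0\le C_1\Delta_0^2/2$ yields~\eqref{e:main}.\hfill$\Box$

\end{document}
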